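# Learning a Best Move in Any Game Tree Is No Harder than Learning a Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\epsilon,\delta)$-PAC learning of a best move in a minimax tree whose $n$ leaves are stochastic arms, a standard model of Monte-Carlo tree search. At depth one this is the best arm problem, for which Hassidim, Kupfer and Singer showed that about $\frac{n}{2\epsilon^2}\log\frac1\delta$ samples suffice. For general trees, known worst case bounds pay for a union bound over the leaves and are of order $\frac{n}{\epsilon^2}\log\frac n\delta$. We show that depth costs nothing, even in the leading constant:

- In every tree, a best move can be learned with $(1+o(1))\frac{n}{2\epsilon^2}\log\frac1\delta$ samples, and the value with $(1+o(1))\frac{n}{8\epsilon^2}\log\frac1\delta$ samples. Here $n\to\infty$ and $\delta\to0$ at any relative rate. Over trees with $n$ leaves, no algorithm improves either constant.
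- The value of a tree of width $w\le n$ can be learned with $O\big((n+w\log\frac1\delta)/\epsilon^2\big)$ samples. For small $\delta$, the second term is necessary in every tree.

As a consequence, every AND/OR formula of size $n$, of any depth, can be evaluated with $O(n)$ noisy queries.

## 1 INTRODUCTION

A *game tree* is a known rooted tree in which each internal node belongs to one of two players, Max and Min. Each of its $n$ leaves is an arm. Sampling leaf $i$ returns an independent draw from an unknown distribution on $[0,1]$ with mean $\mu_i$. The value $V(v)$ of a leaf is its mean. The value of an internal node is the maximum or the minimum of the values of its children, according to its owner. We write $V$ for the value of the root.

An algorithm *$(\epsilon,\delta)$-learns the value* if it returns a number within $\epsilon$ of $V$ with probability at least $1-\delta$. When the root belongs to Max, an algorithm *$(\epsilon,\delta)$-learns a best move* if it returns a child $c$ of the root with $V(c)\ge V-\epsilon$ with probability at least $1-\delta$. Sample complexity means the largest number of samples taken in any run, under any leaf distributions. Throughout, $\epsilon\in(0,1)$, $\delta\in(0,\frac12)$, and logarithms are natural.

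The naive method estimates every leaf to within $\epsilon/2$ and solves the estimated tree. It learns a best move with $\frac{2n}{\epsilon^2}\log\frac{2n}{\delta}$ samples. At depth one the $\log n$ is known to be unnecessary. Median Elimination [4] takes $O(\frac n{\epsilon^2}\log\frac1\delta)$ samples, and Hassidim, Kupfer and Singer [8] reduced this to $(1+o(1))\frac n{2\epsilon^2}\log\frac1\delta$ for small $\delta\ge1/n$.

Both results rest on the fact that only one arm, the best one, has to be protected from bad luck. In a tree, the quality of a move is witnessed by a whole strategy, which may involve a constant fraction of the leaves. If each leaf receives $O(\epsilon^{-2}\log\frac1\delta)$ samples and $n$ is large, some of these leaves will be badly misjudged. One can apply a best arm algorithm recursively, but this loses a constant factor at every level. So we ask:

<p align="center"><em>Does an opponent make PAC learning a best arm more expensive?</em></p>

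**Main contribution.** In the worst case over trees with $n$ leaves, the answer is no.

1. The value of any tree can be learned with $O((n+w\log\frac1\delta)/\epsilon^2)$ samples (Theorem 1). The *width* $w\le n$ is the largest number of leaves that remain reachable after one player fixes a pure strategy. A best move can be learned with $O(\frac n{\epsilon^2}\log\frac1\delta)$ samples (Theorem 2). The constants do not depend on the tree.

2. For every $\lambda>0$ there is a $C_\lambda$ such that a best move in any tree can be learned with
$$(1+\lambda)\frac n{2\epsilon^2}\log\frac1\delta+C_\lambda\frac{n+\log(1/\delta)}{\epsilon^2}$$
samples (Theorem 4). The same holds for the value with $8$ in place of $2$ (Theorem 3). This extends the main theorem of [8] to all trees and drops its condition $n\ge1/\delta$.

3. The constants $\frac12$ and $\frac18$ are optimal over trees with $n$ leaves. The term $w\epsilon^{-2}\log\frac1\delta$ is optimal up to a constant for each individual tree (Theorem 5).

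### 1.1 Related work

**Learning a best arm.** Mannor and Tsitsiklis [15] proved that Median Elimination is optimal up to a constant. Section 3 borrows its geometric schedule of accuracies [4]. Section 4 borrows the central idea of [8], which is to analyze one uniform pass with two different Hoeffding bounds. A few important arms are allowed an error of almost the whole gap, with tiny failure probability. The others are allowed a small error, with a much larger failure probability.

**Learning a best move.** Teraoka, Hatano and Takimoto [19] gave a PAC algorithm for trees with stochastic leaves. Garivier, Kaufmann and Koolen [7] studied depth two. Kaufmann and Koolen [11] and Huang et al. [9] studied general trees. These works give bounds that adapt to the gaps of the instance, which ours do not. Their confidence intervals hold for all leaves at once, so their worst case bounds contain $\log(n/\delta)$. We know of no earlier bound for all trees that is linear in $n$.

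**Noisy decision trees.** Feige, Raghavan, Peleg and Upfal [5] showed that the OR of $n$ noisy bits takes $O(n)$ queries, while majority and parity take $\Theta(n\log n)$. Kenyon and King [12] gave a linear bound for DNFs of bounded width, and Newman [17] for linear-size formulas of bounded depth. Corollary 1 removes the restriction on depth. The bound for majority also shows that our results fail if the tree is replaced by a directed acyclic graph with $n$ terminal positions.

**Pruning.** Randomized alpha-beta search evaluates some noiseless trees without reading most leaves. For the complete binary tree it reads $O(n^{0.754})$ of them [18]. Repeating each query handles noise at a logarithmic overhead. Pruning gives no better worst case bound in terms of $n$, since trees of width $\Omega(n)$ need $\Omega(n)$ queries even without noise.

**Self-play.** Section 2 adapts methods developed for learning equilibria of extensive-form games [14, 2, 6]. It uses the square-root regularizer [1], implicit exploration [13, 16], and weights that balance the tree [2, 6]. The closest algorithm is Balanced FTRL of Fiegel et al. [6].

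Those works learn complete strategies, and their bounds contain the depth and logarithmic factors. For complete strategies a logarithm is unavoidable. If Min chooses among $n/2$ two-armed problems, then a good strategy for Max reveals $n/2$ hidden bits, and hence their parity. We remove the depth by regularizing only the leaves, and we remove the logarithm by competing with a single strategy.

### 1.2 Paper organization

Each algorithm builds on the previous one. Section 2 introduces Balanced Play and uses it to learn the value. Section 3 turns value estimates into a move. Section 4 obtains the optimal constants, and Section 5 proves the lower bounds. The two main lemmas are proved in Appendices A and B.

## 2 SIMPLE APPROXIMATE VALUE ALGORITHM

In this section we let two learning algorithms play the game against each other and report the average payoff. Each play costs one sample.

### 2.1 Plans and Width

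We describe strategies in sequence form [20]. Suppose that Max fixes a distribution over the children of each Max node. Let $x_v$ be the product of Max's probabilities along the path from the root to $v$. We call $x$ a **Max plan** and identify it with its vector of leaf coordinates. Min plans $y$ are defined in the same way. The plans of the two players form convex polytopes $X$ and $Y$.

Under plans $x$ and $y$, play visits $v$ with probability $x_vy_v$. Summing over the leaves gives
$$\sum_i x_iy_i=1\qquad\text{for all }x\in X,\ y\in Y.\tag{1}$$
A Max plan $x$ **secures** $z$ if $\mu_i\ge z$ whenever $x_i>0$. A Min plan $y$ secures $z$ if $\mu_i\le z$ whenever $y_i>0$. Each player secures $V$ by always moving to a child of optimal value.

Let $n_v$ be the number of leaves below $v$. The **balanced plans** $a\in X$ and $b\in Y$ move from a node $v$ to its child $c$ with probability $n_c/n_v$.

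Define $w^+(v)$ to be $1$ at a leaf, the sum over the children at a Max node, and the maximum over the children at a Min node. Define $w^-(v)$ with the players exchanged. Write $w^+$ and $w^-$ for the values at the root. The **width** is $w=\max\{w^+,w^-\}$. At depth one $w=n$, and for a complete alternating tree of even depth $w=\sqrt n$.

**Claim 1.**

*(a) Every node satisfies $a_vb_v=n_v/n$. In particular, $a_ib_i=1/n$ at every leaf.*

*(b) For all $x\in X$ and $y\in Y$,*
$$\sum_i\sqrt{b_ix_i}\le\sqrt n\qquad\text{and}\qquad\sum_iy_i\sqrt{a_ix_i}\le1.$$

*(c) There are plans $p\in X$ and $q\in Y$ with $p_i,q_i\ge1/w$ at every leaf.*

*Proof.* In (a), the product of the ratios $n_c/n_v$ along the path telescopes. For (b), Cauchy–Schwarz bounds the two sums by $(n\sum_i x_ib_i)^{1/2}$ and $(\sum_ia_iy_i\cdot\sum_ix_iy_i)^{1/2}$, and (1) applies. For (c), let $p$ move from $v$ to $c$ with probability $w^+(c)/w^+(v)$. Induction from the root gives $p_v\ge w^+(v)/w^+$. The plan $q$ is symmetric. ∎

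Part (b) is the reason that depth never enters our bounds. Its two inequalities control the two terms of the regret.

### 2.2 Balanced Play

The procedure takes an *exploration plan* for each player as an input. Section 4 depends on the freedom to choose these plans.

> **Algorithm 1: Balanced Play**
>
> **Input:** number of rounds $T$, a parameter $\gamma\in(0,1]$, plans $p\in X$ and $q\in Y$.
>
> Set $\alpha=\gamma/\sqrt n$. For $t=1,\dots,T$:
>
> 1. Let $x_t$ minimize $\alpha\sum_{t'<t}\langle x,\ell_{t'}\rangle-2\sum_i\sqrt{b_ix_i}$ over $X$.
> 2. Let $y_t$ minimize $\alpha\sum_{t'<t}\langle y,\ell'_{t'}\rangle-2\sum_i\sqrt{a_iy_i}$ over $Y$.
> 3. Draw a leaf $i_t$ from the distribution $(x_{t,i}y_{t,i})_i$ and take one sample $R_t$ from it.
> 4. For every leaf $i$, set
> $$\ell_{t,i}=\frac{(1-R_t)\,\mathbf 1[i=i_t]}{x_{t,i}+\gamma(a_i+p_i)},\qquad \ell'_{t,i}=\frac{R_t\,\mathbf 1[i=i_t]}{y_{t,i}+\gamma(b_i+q_i)}.$$
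>
> **Output:** $\bar R=\frac1T\sum_tR_t$.

A Max plan $x^*$ is **$M$-covered** if $x^*_i\le M(a_i+p_i)$ at every leaf. A Min plan $y^*$ is $M$-covered if $y^*_i\le M(b_i+q_i)$ at every leaf.

**Lemma 1.** *Let $M\ge1$, $\beta\in(0,1)$ and*
$$T\ge\frac{2n+3M\log(3/\beta)}{\gamma^2}.$$
*If some $M$-covered Max plan secures $z$, then $\bar R\ge z-7\gamma$ with probability at least $1-\beta$. If some $M$-covered Min plan secures $z$, then $\bar R\le z+7\gamma$ with probability at least $1-\beta$.*

The proof is in Appendix A. The cost has two parts: $O(n/\gamma^2)$ rounds to search the tree, and $O(M/\gamma^2)$ rounds for each unit of $\log(1/\beta)$. Only the second part depends on the exploration plans.

### 2.3 Learning the Value

**Theorem 1.** *The value of any game tree can be $(\epsilon,\delta)$-learned with*
$$\left\lceil\frac{49\,\big(2n+3w\log(6/\delta)\big)}{\epsilon^2}\right\rceil$$
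*samples.*

*Proof.* Use the plans of Claim 1(c). Every plan is then $w$-covered, including the two plans that secure $V$. Apply both parts of Lemma 1 with $M=w$, $\gamma=\epsilon/7$ and $\beta=\delta/2$. ∎

**Corollary 1.** *Let $F$ be an AND/OR formula with $n$ occurrences of literals and width $w$. Suppose that each query to a variable is answered incorrectly with probability $\rho<\frac12$, independently. Then $F$ can be evaluated with error probability $\delta$ using $O\big((n+w\log\frac1\delta)/(1-2\rho)^2\big)$ queries.*

*Proof.* Read OR as Max and AND as Min. Each occurrence of a literal is an arm, with mean $1-\rho$ if the literal is true and $\rho$ otherwise. So $V=1-\rho$ if $F$ is true and $V=\rho$ otherwise. Apply Theorem 1 with $\epsilon=(1-2\rho)/3$. ∎

## 3 APPROXIMATE BEST MOVE ALGORITHM

Estimating each child of the root separately would bring back a union bound, so we estimate groups of children. For a set $C$ of children of the root, let $\mathcal T[C]$ be the tree obtained by deleting all other children. Its value is $\max_{c\in C}V(c)$.

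Any $C$ can be split into at most three groups, each of which is a single child or holds at most half of the leaves of $\mathcal T[C]$. To see this, list the children and find the one at which the running count of leaves first exceeds half. The groups are this child, the children before it, and the children after it.

> **Algorithm 2: Group Halving**
>
> Let $C$ be the set of all children of the root. For $j=0,1,\dots$, while $|C|>1$:
>
> 1. Split $C$ into at most three nonempty groups as above.
> 2. Use Theorem 1 to $(\epsilon_j,\delta_j)$-learn the value of each group, where $\epsilon_j=\frac\epsilon8(\frac34)^j$ and $\delta_j=\frac{\delta}{6\cdot2^j}$.
> 3. Replace $C$ by the group with the largest estimate.
>
> **Output:** the remaining child.

**Theorem 2.** *Group Halving $(\epsilon,\delta)$-learns a best move in any game tree with $O(\frac n{\epsilon^2}\log\frac1\delta)$ samples.*

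*Proof.* All estimates are accurate except with probability $\sum_j3\delta_j\le\delta$. In that case the total loss in value is at most $\sum_j2\epsilon_j\le\epsilon$. Iteration $j$ involves at most $n2^{-j}$ leaves, so it costs
$$O\Big(\frac n{\epsilon^2}\Big(\frac89\Big)^j\Big(j+\log\frac1\delta\Big)\Big).$$
These costs sum to the stated bound. ∎

## 4 APPROXIMATE BEST MOVE AT THE HOEFFDING RATE

We now obtain the optimal constant. As in [8], almost the whole budget goes to a *first pass* that samples all leaves equally. We do not use this pass to eliminate leaves, because it may misjudge some leaves of every good strategy. We use it to choose exploration plans under which a good plan is $(n/K)$-covered, for a large constant $K$. By Lemma 1, Balanced Play then finishes the job at negligible cost.

We first treat a testing problem: given $\theta$ and $\Delta>0$, answer *high* if $V\ge\theta+\Delta$ and *low* if $V\le\theta$. In between, both answers are correct. If $\theta<0$ we can answer high, and if $\theta+\Delta>1$ we can answer low. So assume that $0\le\theta\le1-\Delta$.

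Fix $\lambda\in(0,\frac1{10}]$ and set
$$\eta=\lambda\Delta,\qquad K=\lceil\lambda^{-5}\rceil,\qquad k=\lceil\lambda^{-2}\rceil,\qquad s=3K2^k.$$
Until Section 4.3 we assume that $n>sK^2$. We also assume that every internal node has two children. This can be arranged by splitting and contracting nodes, which changes neither the leaves nor the value. The plans $a$ and $b$ refer to the resulting binary tree.

### 4.1 Twigs and Segments

The **trunk** consists of the nodes with $n_v>s$. A **twig** is a maximal subtree with at most $s$ leaves. Every leaf lies in exactly one twig, and every twig is attached to a trunk node.

A twig with root $u$ is **Max-heavy** if $b_u>1/K$ and **Min-heavy** if $a_u>1/K$.

**Claim 2.**

*(a) No twig is both Max-heavy and Min-heavy.*

*(b) Every leaf outside the Max-heavy twigs has $a_i\ge K/n$.*

*(c) A pure Max plan $x$ reaches fewer than $K$ Max-heavy twigs, where reaching a twig with root $u$ means that $x_u=1$.*

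*Proof.* For (a), $a_ub_u\le s/n<1/K^2$. For (b), $b_i\le b_u\le1/K$ and $a_ib_i=1/n$. For (c), play under $x$ and $b$ enters exactly one twig, so $\sum_ux_ub_u=1$, where $u$ ranges over the roots of twigs. ∎

So the balanced plan already covers Max's optimal strategy outside a bounded number of small subtrees. We do not know which subtrees these are, but the analysis can afford a union bound over them.

**Claim 3.** *The trunk can be partitioned into at most $3n/s$ downward paths, called **segments**, with two properties. Only the last node of a segment can have two trunk children. The twigs attached to a segment contain at most $3s$ leaves in total.*

*Proof.* Trunk nodes with no trunk child have disjoint subtrees, so there are at most $n/s$ of them. Cutting both edges below each node that has two trunk children therefore leaves at most $2n/s$ paths. Walk down each path, and end the current segment as soon as its twigs contain at least $s$ leaves. This adds at most $n/s$ segments. Each node contributes at most $2s$ leaves, so no segment collects more than $3s$. ∎

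### 4.2 The Guided Test

For a failure probability $\beta$, the first pass samples every leaf
$$m=\left\lceil\frac1{2(1-2\lambda)^2\Delta^2}\,\log\frac{K\big(s+(3s)^k\big)}\beta\right\rceil\tag{2}$$
times. Let $\hat\mu_i$ be the empirical means.

A leaf is **approved** if $\hat\mu_i\ge\theta+2\eta$. A node is **live** in either of two cases:

- it is in the trunk;
- it lies in a Max-heavy twig, and from it Max can force play to end at an approved leaf.

For each segment $g$, define a Max plan $p^g$ as follows. At proper ancestors of the top node of $g$, move toward that node. At every other Max node, move to a uniformly random live child, or arbitrarily if there is none. Let $p$ be the average of the plans $p^g$.

Define the Min plan $q$ in the same way, using the Min-heavy twigs and the approval rule $\hat\mu_i\le\theta+\Delta-2\eta$.

An approved leaf may have mean only slightly above $\theta$. We therefore compare each leaf with its own reference level,
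$$\tau_i=\begin{cases}\theta+\eta/2&\text{in Max-heavy twigs,}\\ \theta+\Delta-\eta/2&\text{in Min-heavy twigs,}\\ \theta+\Delta/2&\text{elsewhere.}\end{cases}$$
This is well defined by Claim 2(a). Each player can give up almost the whole gap $\Delta$, because the two players do so at different leaves.

**Lemma 2.** *If $V\ge\theta+\Delta$, then with probability at least $1-\beta$ over the first pass, some $(n/K)$-covered Max plan is supported on leaves with $\mu_i\ge\tau_i+\eta/2$. If $V\le\theta$, then with probability at least $1-\beta$, some $(n/K)$-covered Min plan is supported on leaves with $\mu_i\le\tau_i-\eta/2$.*

The proof is in Appendix B. The idea is that $p^g$ loses weight only where it has a second live option. If that option really is good, the plan we construct can use it too. If not, the option contains a misjudged leaf, and the few relevant segments contain few such leaves.

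> **Algorithm 3: Guided Test**
>
> **Input:** $\theta$, $\Delta$, $\beta$, and the results of the first pass.
>
> 1. Compute $p$, $q$ and the levels $\tau_i$.
> 2. Run Balanced Play on fresh samples, with $\gamma=\eta/29$ and $T=\big\lceil\gamma^{-2}\big(2n+3\frac nK\log\frac3\beta\big)\big\rceil$. Replace each sample $R$ of leaf $i$ by $(1+R-\tau_i)/2$.
>
> **Output:** high if $\bar R>\frac12$, and low otherwise.

**Claim 4.** *The Guided Test is wrong with probability at most $2\beta$, including the randomness of the first pass.*

*Proof.* The modified samples lie in $[0,1]$. Suppose that $V\ge\theta+\Delta$, and condition on a first pass for which Lemma 2 gives a plan. This plan secures $\frac12+\frac\eta4$ in the modified game. By Lemma 1, with probability at least $1-\beta$ we have $\bar R\ge\frac12+\frac\eta4-\frac{7\eta}{29}>\frac12$. The case $V\le\theta$ is symmetric. ∎

### 4.3 From Tests to Values and Moves

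The first pass does not depend on $\theta$, so many tests can share it.

> **Algorithm 4: Guided Value**
>
> Set $\Delta=\frac{2\epsilon}{1+\lambda}$, $J=\lceil3\lambda^{-2}\rceil$ and $\beta=\frac\delta{4J}$.
>
> 1. Use Theorem 1 to $(\Delta/\lambda,\delta/2)$-learn the value, and call the estimate $V_0$. If $\Delta/\lambda\ge1$, just set $V_0=\frac12$.
> 2. Make one first pass, with $m$ as in (2).
> 3. Run the Guided Test at $\theta_j=V_0-\Delta/\lambda-\Delta+j\eta$ for $j=0,\dots,J-1$.
> 4. Let $\hat\theta$ be the largest $\theta_j$ that is answered high, or $\theta_0$ if there is none.
>
> **Output:** $\hat\theta+\epsilon$.

**Theorem 3.** *For every $\lambda>0$ there is a $C_\lambda$ such that, for all $\epsilon$ and $\delta$, the value of any game tree with $n$ leaves can be $(\epsilon,\delta)$-learned with at most*
$$(1+\lambda)\frac n{8\epsilon^2}\log\frac1\delta+C_\lambda\frac{n+\log(1/\delta)}{\epsilon^2}$$
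*samples.*

*Proof.* It suffices to prove the bound for $\lambda\le\frac1{10}$ with $1+O(\lambda)$ in place of $1+\lambda$. If $n\le sK^2$, the cost of Theorem 1 fits in the second term. Otherwise run Guided Value.

The thresholds are independent of the first pass. By Claim 4, with probability at least $1-\frac\delta2-2\beta J=1-\delta$, the estimate $V_0$ is accurate and every test is correct. In that case $\theta_0+\Delta\le V\le\theta_{J-1}$, so the first test answers high and the last answers low. The answer high at $\hat\theta$ gives $V>\hat\theta$. The answer low at $\hat\theta+\eta$ gives $V<\hat\theta+\eta+\Delta=\hat\theta+2\epsilon$. Hence the output is within $\epsilon$ of $V$.

We count samples up to additive terms $O_\lambda(n/\epsilon^2)$.

- Step 1 takes $O(\lambda^2)\frac n{\epsilon^2}\log\frac1\delta$ samples.
- Step 2 takes $nm=(1+O(\lambda))\frac n{8\epsilon^2}\log\frac1\delta$ samples.
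- Step 3 takes $O\big(\frac J{\lambda^2K}\big)\frac n{\epsilon^2}\log\frac1\delta=O(\lambda)\frac n{\epsilon^2}\log\frac1\delta$ samples.

Adding these gives the bound. ∎

**Theorem 4.** *For every $\lambda>0$ there is a $C_\lambda$ such that, for all $\epsilon$ and $\delta$, a best move in any game tree with $n$ leaves can be $(\epsilon,\delta)$-learned with at most*
$$(1+\lambda)\frac n{2\epsilon^2}\log\frac1\delta+C_\lambda\frac{n+\log(1/\delta)}{\epsilon^2}$$
*samples.*

*Proof.* Again take $\lambda\le\frac1{10}$. Put each child of the root that has more than $\lambda^3n$ leaves in a group of its own. Pack the other children greedily, closing a group once it has more than $\lambda^3n$ leaves. This gives $G\le\lambda^{-3}+1$ groups, each of which is a single child or has at most $2\lambda^3n$ leaves.

Use Theorem 3 to learn the value of each group with accuracy $(1-\lambda)\epsilon/2$ and failure probability $\delta/(2G)$. The groups partition the leaves, so the total cost is
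$$(1+O(\lambda))\frac n{2\epsilon^2}\log\frac1\delta+O_\lambda\Big(\frac{n+\log(1/\delta)}{\epsilon^2}\Big).$$
With probability at least $1-\delta/2$, the group with the largest estimate has value at least $V-(1-\lambda)\epsilon$.

If this group is a single child, return it. Otherwise run Group Halving on it with parameters $(\lambda\epsilon,\delta/2)$, which by Theorem 2 costs $O(\lambda)\frac n{\epsilon^2}\log\frac1\delta$. The returned move has value at least $V-\epsilon$ with probability at least $1-\delta$. Rescaling $\lambda$ completes the proof. ∎

## 5 LOWER BOUND

The lower bounds hold for all algorithms and follow from a standard change of measure. Let $\mathrm{kl}(\cdot,\cdot)$ denote the relative entropy between Bernoulli distributions.

Suppose that two Bernoulli instances differ only at leaf $i$, whose mean is $\mu$ in the first and $\mu'$ in the second. Let $N_i$ be the number of samples of that leaf, and let $F$ be an event determined by the run. Lemma 1 of [10] gives the first inequality below, and the second holds because binary entropy is at most $\log2$:
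$$\mathbb E[N_i]\,\mathrm{kl}(\mu,\mu')\ \ge\ \mathrm{kl}\big(\Pr[F],{\Pr}'[F]\big)\ \ge\ \Pr[F]\log\frac1{{\Pr}'[F]}-\log2.\tag{3}$$

**Theorem 5.** *Fix any game tree and $\epsilon<\frac12$. Every algorithm that $(\epsilon,\delta)$-learns its value has sample complexity at least*
$$\frac{w\big((1-\delta)\log\frac1\delta-\log2\big)}{\mathrm{kl}(\frac12-\epsilon,\frac12+\epsilon)}.$$
*Every algorithm that $(\epsilon,\delta)$-learns a best move has sample complexity at least*
$$\frac{\big(w^+-\max_cw^+(c)\big)\log\frac1\delta-w^+\log2}{\mathrm{kl}(\frac12,\frac12+\epsilon)},$$
*where $c$ ranges over the children of the root.*

*Proof.* Let Min always move to a child with the largest $w^+$, and let $Q$ be the set of leaves that remain reachable. Then $|Q|=w^+$. In the base instance, the leaves of $Q$ have mean $\mu$ and all other leaves have mean $\mu'>\mu$. Its value is $\mu$.

Raising any one leaf $i\in Q$ to $\mu'$ raises the value to $\mu'$. Indeed, Max can steer toward $i$, and if Min leaves that path then play enters a subtree that contains no leaf of $Q$.

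Take $\epsilon'\in(\epsilon,\frac12)$. For the first bound, assume by symmetry that $w=w^+$. Let $\mu=\frac12-\epsilon'$ and $\mu'=\frac12+\epsilon'$, and let $F$ be the event that the output is below $\frac12$. Then $\Pr[F]\ge1-\delta$ and ${\Pr}'[F]\le\delta$. Sum (3) over $i\in Q$.

For the second bound, let $\mu=\frac12$ and $\mu'=\frac12+\epsilon'$. Let $\pi_c$ be the probability of returning $c$ in the base instance, where every move has value $\frac12$. Raising one of the $w^+(c)$ leaves of $Q$ below $c$ makes $c$ the only acceptable move. Apply (3) to the event that $c$ is not returned, and sum over $Q$. The sum of the right-hand sides is at least
$$\sum_cw^+(c)\Big((1-\pi_c)\log\frac1\delta-\log2\Big),$$
which is at least the stated numerator because $\sum_c\pi_c=1$.

In both cases, let $\epsilon'$ decrease to $\epsilon$. ∎

As $\epsilon\to0$, the two denominators are $(8+o(1))\epsilon^2$ and $(2+o(1))\epsilon^2$. The tree of depth one has $w^+=n$ and $w^+(c)=1$. Together with Theorems 3 and 4, this gives the following.

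**Corollary 2.** *Let $n\to\infty$ and $\epsilon,\delta\to0$ at any relative rates. In the worst case over game trees with $n$ leaves, the optimal sample complexity is $(1+o(1))\frac n{2\epsilon^2}\log\frac1\delta$ for learning a best move and $(1+o(1))\frac n{8\epsilon^2}\log\frac1\delta$ for learning the value.*

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] Y. Bai, C. Jin, S. Mei and T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.

[3] S. Baswana, K. Choudhary and L. Roditty. Fault tolerant subgraph for single source reachability: generic and optimal. STOC, 2016.

[4] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

[5] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

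[6] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet and M. Valko. Adapting to game trees in zero-sum imperfect information games. ICML, 2023. arXiv:2212.12567.

[7] A. Garivier, E. Kaufmann and W. Koolen. Maximin action identification: a new bandit framework for games. COLT, 2016. arXiv:1602.04676.

[8] A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. NeurIPS, 2020. arXiv:2006.11647.

[9] R. Huang, M. Ajallooeian, C. Szepesvári and M. Müller. Structured best arm identification with fixed confidence. ALT, 2017. arXiv:1706.05198.

[10] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016. arXiv:1407.4443.

[11] E. Kaufmann and W. Koolen. Monte-Carlo tree search by best arm identification. NeurIPS, 2017. arXiv:1706.02986.

[12] C. Kenyon and V. King. On Boolean decision trees with faulty nodes. *Random Structures & Algorithms*, 1994.

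[13] T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.

[14] T. Kozuno, P. Ménard, R. Munos and M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. NeurIPS, 2021.

[15] S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 2004.

[16] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.

[17] I. Newman. Computing in fault tolerant broadcast networks and noisy decision trees. *Random Structures & Algorithms*, 2009.

[18] M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. FOCS, 1986.

[19] K. Teraoka, K. Hatano and E. Takimoto. Efficient sampling method for Monte Carlo tree search problem. *IEICE Transactions on Information and Systems*, 2014.

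[20] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

## A Simple Approximate Value Algorithm

*Proof of Lemma 1.* The two statements are symmetric, so we prove the first. Let $x^*$ be an $M$-covered Max plan that secures $z$. Write $L=\log(3/\beta)$ and $d_i=\gamma(a_i+p_i)$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. We split Max's total loss into three sums:
$$\sum_t(1-R_t)=\sum_t\big(1-R_t-\langle x_t,\ell_t\rangle\big)+\sum_t\langle x_t-x^*,\ell_t\rangle+\sum_t\langle x^*,\ell_t\rangle.$$

We use the following bound twice. If $Z_t\in[0,B]$ is adapted and $\mathbb E_tZ_t\le\nu$, then with probability at least $1-\beta/3$,
$$\sum_tZ_t\le2\nu T+BL.\tag{4}$$
Indeed, $e^u\le1+2u$ on $[0,1]$ gives $\mathbb E_te^{Z_t/B}\le e^{2\nu/B}$, and Markov's inequality gives (4).

**The first sum.** With $i=i_t$, its $t$-th term equals $(1-R_t)d_i/(x_{t,i}+d_i)$, which lies in $[0,1]$. By (1), its conditional mean is at most $\sum_iy_{t,i}d_i=2\gamma$. By (4), the first sum is at most $4\gamma T+L$ with probability at least $1-\beta/3$.

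**The second sum.** Let $\Psi(x)=-2\sum_i\sqrt{b_ix_i}$ and
$$\Phi_t(x)=\frac{\Psi(x)}\alpha+\sum_{t'<t}\langle x,\ell_{t'}\rangle.$$
Then $x_t$ minimizes $\Phi_t$ over $X$, and we define $x_{T+1}$ in the same way. All coordinates of $x_t$ are positive, because $X$ contains the positive vector $a$ and the square root has infinite slope at zero.

The Bregman divergence of $\Psi$ is
$$D(x',x)=\sum_i\sqrt{b_i/x_i}\,\Big(\sqrt{x_i}-\sqrt{x'_i}\Big)^2.$$
First-order optimality of $x_t$ gives $\Phi_t(x_{t+1})\ge\Phi_t(x_t)+D(x_{t+1},x_t)/\alpha$. Hence
$$\langle x_t,\ell_t\rangle\le\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)+\Big[\langle x_t-x_{t+1},\ell_t\rangle-\frac{D(x_{t+1},x_t)}\alpha\Big].\tag{5}$$

Put $u_i=\sqrt{x_{t,i}}-\sqrt{x_{t+1,i}}$. Then $x_{t,i}-x_{t+1,i}\le2\sqrt{x_{t,i}}\,u_i$. Since $\ell_t\ge0$, the bracket in (5) is at most
$$\sum_i\Big(2\ell_{t,i}\sqrt{x_{t,i}}\,u_i-\frac{\sqrt{b_i}}{\alpha\sqrt{x_{t,i}}}\,u_i^2\Big)\le\sum_i\frac{\alpha}{\sqrt{b_i}}\,x_{t,i}^{3/2}\ell_{t,i}^2.$$
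By Claim 1(a), $\alpha/\sqrt{b_i}=\gamma\sqrt{a_i}$. So the bracket is at most $\gamma S_t$, where
$$S_t=\sqrt{\frac{a_{i_t}}{x_{t,i_t}+d_{i_t}}}.$$

Now sum (5) over $t$. We have $\Phi_{T+1}(x_{T+1})\le\Phi_{T+1}(x^*)\le\sum_t\langle x^*,\ell_t\rangle$. By Claim 1(b), $-\Phi_1(x_1)\le2\sqrt n/\alpha=2n/\gamma$. Therefore
$$\sum_t\langle x_t-x^*,\ell_t\rangle\le\frac{2n}\gamma+\gamma\sum_tS_t.$$
We have $S_t\le\gamma^{-1/2}$, and Claim 1(b) gives $\mathbb E_tS_t\le\sum_iy_{t,i}\sqrt{a_ix_{t,i}}\le1$. By (4), the second sum is at most $2n/\gamma+2\gamma T+L$ with probability at least $1-\beta/3$.

**The third sum.** This is the implicit exploration argument of [16], applied once to the whole plan $x^*$. Let $h_i=\gamma x^*_i/M$. Since $x^*$ is $M$-covered, $h_i\le d_i$. With $i=i_t$, the inequality $u/(1+u)\le\log(1+u)$ gives
$$\frac\gamma M\langle x^*,\ell_t\rangle\le\frac{h_i(1-R_t)}{x_{t,i}+h_i(1-R_t)}\le\log\Big(1+\frac{h_i(1-R_t)}{x_{t,i}}\Big).$$
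Since $x^*$ secures $z$, it follows from (1) that
$$\mathbb E_t\exp\Big(\frac\gamma M\langle x^*,\ell_t\rangle\Big)\le1+\frac\gamma M\sum_ix^*_iy_{t,i}(1-\mu_i)\le\exp\Big(\frac\gamma M(1-z)\Big).$$
By Markov's inequality, the third sum is at most $(1-z)T+ML/\gamma$ with probability at least $1-\beta/3$.

Add the three bounds and use $\gamma\le1\le M$. With probability at least $1-\beta$,
$$\sum_t(1-R_t)\le(1-z+6\gamma)T+\frac{2n+3ML}\gamma\le(1-z+7\gamma)T.\qquad∎$$

## B Approximate Best Move at the Hoeffding Rate

*Proof of Lemma 2.* Replacing each payoff $R$ by $1-R$, replacing $\theta$ by $1-\theta-\Delta$, and exchanging the players turns one statement into the other. So assume that $V\ge\theta+\Delta$. In this proof, heavy means Max-heavy.

Fix a pure Max strategy $P$ that always moves to a child of largest value. Every leaf that it reaches has mean at least $\theta+\Delta$. By Claim 2(c), $P$ reaches fewer than $K$ heavy twigs. Call a segment **special** if one of these twigs is attached to it. There are fewer than $K$ special segments, and they do not depend on the samples.

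**The good event.** Call a leaf **faulty** if it is approved but $\mu_i<\theta+\eta$. Let $E$ be the event that both of the following hold:

1. every leaf that $P$ reaches inside a heavy twig is approved;
2. for each special segment, the twigs attached to it contain fewer than $k$ faulty leaves in total.

Let $\xi=\exp(-2m(1-2\lambda)^2\Delta^2)$. Condition 1 concerns at most $Ks$ leaves. By Hoeffding's inequality, each of them fails to be approved with probability at most $\xi$.

Each leaf is faulty with probability at most $e^{-2m\eta^2}$, independently of the others. Since $k\eta^2\ge\Delta^2$, any $k$ given leaves are all faulty with probability at most $\xi$. By Claim 3, each segment offers at most $(3s)^k$ choices of $k$ leaves. By (2),
$$\Pr[E^c]\le K\big(s+(3s)^k\big)\xi\le\beta.$$
Assume from now on that $E$ holds.

**The plan.** Call a node of a heavy twig **sound** if from it Max can force play to end at a leaf that is approved and not faulty. Three facts follow from the definitions:

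- Sound nodes are live.
- A sound Max node has a sound child, and both children of a sound Min node are sound.
- A twig node that is live but not sound has a faulty leaf in its subtree.

Define $x^*$ by the following rules at Max nodes.

- At a node of a special segment, if some child is the sound root of a heavy twig, move to one such child.
- At all other trunk nodes, and inside twigs that are not heavy, follow $P$.
- Inside a heavy twig, move to a uniformly random sound child, or arbitrarily if there is none.

On the trunk, $x^*$ departs from $P$ only to enter a heavy twig. So every trunk node that $x^*$ reaches is also reached by $P$. Let $i$ be a leaf with $x^*_i>0$.

**Leaves outside heavy twigs.** If $i$ is not in a heavy twig, then $P$ reaches $i$. Hence $\mu_i\ge\theta+\Delta\ge\tau_i+\eta/2$. By Claim 2(b), $x^*_i\le1\le\frac nKa_i$.

**Leaves inside heavy twigs.** Suppose that $i$ lies in a heavy twig with root $u$, attached to the segment $g$. Either $u$ was chosen by the first rule or $P$ reaches $u$. In both cases $g$ is special and $u$ is sound, where the second case uses condition 1. Play under $x^*$ then stays at sound nodes, so $i$ is approved and not faulty. Hence $\mu_i\ge\theta+\eta=\tau_i+\eta/2$.

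It remains to bound $x^*_i$. We follow the ratio $x^*_v/p^g_v$ along the path from the top of $g$ down to $i$. At the top, $p^g_v=1$, so the ratio is at most $1$. It does not change at Min nodes. Every node on the path is live. So at a Max node the ratio at most doubles, and it can increase only if the child off the path is live too. There are three kinds of Max nodes on the path.

- *The parent of $u$.* It accounts for at most one doubling.
- *An earlier node of $g$.* By Claim 3, its child off the path is the root of a twig. That child is not sound, since otherwise the first rule would have taken it.
- *A node inside the twig.* If its child off the path is sound, both plans split evenly and the ratio does not change.

Thus, apart from the parent of $u$, every increase occurs at a node whose child off the path is a twig node that is live but not sound. Each such child has a faulty leaf in its subtree. These subtrees are disjoint and lie in twigs attached to $g$. By condition 2 there are at most $k-1$ of them, so the ratio at $i$ is at most $2^k$. (A similar factor of two per fault appears in fault-tolerant reachability [3].)

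Finally, $p$ is the average of at most $3n/s$ plans, one of which is $p^g$. Since $s=3K2^k$,
$$x^*_i\le2^kp^g_i\le2^k\,\frac{3n}s\,p_i=\frac nK\,p_i.$$
So $x^*$ is $(n/K)$-covered and has the required support. ∎

## C Discussion

Corollary 2 settles the worst case over trees with $n$ leaves: to first order, the hardest tree has depth one. For an individual tree, Theorems 1 and 5 determine the cost of learning the value up to a constant once $\epsilon$ and $\delta$ are small and $\log\frac1\delta\ge n/w$.

We have not determined the cost of each individual tree outside this range. Pruning shows that the additive term $n/\epsilon^2$ can sometimes be reduced. We also do not know whether the coefficient $w/8$ from Theorem 5 is asymptotically attainable for every tree of large width.

Finally, the constants in Theorems 3 and 4 are large. Guided Value needs $n$ to be exponential in $\lambda^{-2}$, so these theorems describe the asymptotic cost and do not give a practical procedure. Theorem 1 has explicit constants for all $n$.
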